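# WHICH BANDWIDTH DOES PEARSON'S STATISTIC SELECT IN NONPARAMETRIC QUASI-LIKELIHOOD?

Claude

*Autonomous unpublished manuscript*

Nonparametric quasi-likelihood estimates the variance function $V$ by smoothing squared residuals. Chiou and Müller proposed to choose the bandwidth by matching Pearson's statistic to its degrees of freedom. We determine what this rule selects. The setting is local linear smoothing, errors with moments of all orders, regular designs whose density is positive up to the boundary, and bandwidths above $n^{-\gamma}$ with $1/3<\gamma<1/2$. For small bandwidths the usual root-$n$ fluctuation of the statistic cancels, and the remaining noise comes from the two ends of the design. Unless the mean of $V''/V$ vanishes, the small solutions of the matching equation are of order $n^{-1/3}$ and, rescaled, converge to the zeros of an explicit Gaussian process. If $V$ is linear, the number of solutions grows at least like $\log n$. If $V$ is monotone, $V''>0$ and the search range is wide enough, there is a solution of order one, and with positive limiting probability there is no small one. Under a crossing condition, the regression estimator based on the smallest solution then has an inefficient normal mixture limit. In a straight-line regression with exponential responses, a component carrying almost all the weight can be arbitrarily worse than unweighted least squares. A shrinking search range restores efficiency.

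*AMS subject classifications.* 62G08, 62G20, 62J12.

*Key words and phrases.* Variance function, bandwidth selection, discrepancy principle, boundary effects, cube root asymptotics, efficiency.

## 1. Introduction.

Quasi-likelihood [Wedderburn (1974)] weights each observation by the reciprocal of its variance. Carroll (1982) and Robinson (1987) showed for linear models that unknown variances can be estimated by smoothing without first-order loss. Chiou and Müller (1999), hereafter CM, proved this for a general link function when the variance is a smooth function of the mean. Their efficiency theorem concerns nonrandom bandwidths tending to zero.

To make the method automatic, CM choose the bandwidth that brings Pearson's statistic $X^2$, or the quasi-deviance, closest to $n-p$. They also suggest $X^2$ as a measure of fit. The rule is a relative of the discrepancy principle, and CM relate it to Titterington (1985) and Thompson, Brown, Kay and Titterington (1991). Mildenberger (2011) and Celisse and Wahl (2020) give theory for discrepancy principles in density estimation and regression. In those problems the discrepancy is compared with a prescribed noise level. Here the noise level is itself the function being smoothed, so the statistic normalizes itself. The closest analogue we know is the selector of Cronie and van Lieshout (2018), which matches a sum of reciprocal intensity estimates to a known constant. We know of no asymptotic theory for the CM rule.

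We ask which bandwidths solve $X^2=n-p$, and whether the automatic estimator is efficient. The answer rests on an expansion of $X^2-n$ at a small bandwidth $b$ into three terms:

- a curvature term of order $nb^2$;
- an overfitting term of order $1/b$;
- a random term of order $(nb)^{1/2}$, which involves only observations within $2b$ of the ends of the design.

All three have the same order at $b=n^{-1/3}$. The location of a small solution, and for convex variance functions its existence, is therefore decided by about $n^{2/3}$ boundary observations.

Sections 2 and 3 give the assumptions and define the selector. Section 4 contains the expansion (Theorem 4.1) and describes the solutions (Theorems 4.2–4.4). The limit law of the automatic estimator is Theorem 5.1 in Section 5. Section 6 shows by example that the loss of efficiency is unbounded. Proofs are in Section 7.

## 2. Model and assumptions.

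Let $Y_i=\mu_i+\varepsilon_i$ with $\mu_i=g(x_i^T\beta)\in I=[\mu_-,\mu_+]$, where the $x_i\in\mathbb R^p$ are nonrandom and may depend on $n$. Fix $\gamma\in(1/3,1/2)$, and put
$$\mu_i(t)=g(x_i^Tt),\qquad \dot\mu_i(t)=g'(x_i^Tt)x_i,\qquad \mathcal B_n=\{t:|t-\beta|\le n^{-1/2}\log n\}.$$

Following Erdős, Knowles and Yau (2013), we write $\chi_n\prec\rho_n$, or $\chi_n=O_\prec(\rho_n)$, if the following holds for all $\epsilon,D>0$ and large $n$. With probability at least $1-n^{-D}$, we have $|\chi_n|\le n^\epsilon\rho_n$ simultaneously for all values of any further parameters.

These conditions are assumed throughout.

**(A1)** The $\varepsilon_i$ are independent, with uniformly bounded moments of each order. They satisfy $E\varepsilon_i=0$, $E\varepsilon_i^2=V(\mu_i)$ and $\operatorname{var}(\varepsilon_i^2)=\kappa(\mu_i)V^2(\mu_i)$.

**(A2)** $V$ is positive and $C^2$ near $I$, $\kappa$ is positive and Lipschitz on $I$, and $g$ is $C^2$ with nonvanishing derivative.

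**(A3)** The $x_i$ are bounded and have first coordinate 1. Their empirical distribution converges weakly to a law $P_x$ with nonsingular second moment matrix.

**(A4)** There is a positive Lipschitz density $f$ on $I$ such that
$$\Delta_t(J)=n^{-1}\#\{i:\mu_i(t)\in J\}-\int_{J\cap I}f$$
satisfies two bounds for $t\in\mathcal B_n$. First, $\Delta_t(J)\prec n^{-1/2}$ for all intervals $J$. Second, $\Delta_t(J)\prec(b/n)^{1/2}$ if $b\ge n^{-\gamma}$ and $J\subset I$ has length at most $b$ and distance at least $b$ from $\mu_\pm$.

For one predictor, (A4) follows from CM's design condition $\int_{\mu_-}^{\mu_i}f=(i-1)/(n-1)$. Indeed, $\mu_i(t)$ is then the image of $\mu_i$ under a map within $O(|t-\beta|)$ of the identity in $C^1$. For several predictors, CM's condition gives the first bound. The second is an additional equidistribution requirement, of the size familiar from random sampling.

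**(A5)** $K$ is a symmetric Lipschitz probability density on $\mathbb R$, positive exactly on $(-1,1)$, with $K(0)>\int K^2$.

The last inequality is automatic if $K$ is unimodal. We write $\alpha=\int v^2K(v)\,dv$.

## 3. The Pearson bandwidth selector.

Let $v_{ij}=\{\mu_j(t)-\mu_i(t)\}/b$ and $\hat S_{ir}=(nb)^{-1}\sum_jK(v_{ij})v_{ij}^r$. The local linear weights and variance estimates are
$$W_{ij}=\frac{K(v_{ij})(\hat S_{i2}-v_{ij}\hat S_{i1})}{nb(\hat S_{i0}\hat S_{i2}-\hat S_{i1}^2)},\qquad \hat V_i=\sum_jW_{ij}\{Y_j-\mu_j(t)\}^2 .$$
The quasi-score and Pearson's statistic are
$$U(t,b)=\sum_i\dot\mu_i(t)\frac{Y_i-\mu_i(t)}{\hat V_i},\qquad X^2(t,b)=\sum_i\frac{\{Y_i-\mu_i(t)\}^2}{\hat V_i}.$$

For the population smoother, put $v=(z-u)/b$ and $S_r(u)=b^{-1}\int_IK(v)v^rf(z)\,dz$, and let
$$w_b(u,z)=\frac{K(v)\{S_2(u)-vS_1(u)\}}{b\{S_0(u)S_2(u)-S_1^2(u)\}},\qquad V_b(u)=\int_Iw_b(u,z)V(z)f(z)\,dz,$$
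with $V_0=V$. Let $b^\dagger=\inf\{b:\min_IV_b\le0\}\in(0,\infty]$. We fix $\bar b<b^\dagger$ and search over $\mathcal H_n=[n^{-\gamma},\bar b]$. The lower limit slightly strengthens CM's condition $nb^2\to\infty$. Their truncation of the variance estimates at a vanishing level is asymptotically inactive on this range.

The fixed points of CM's iteration form the set
$$\mathcal C_n=\{(t,b)\in\mathcal B_n\times\mathcal H_n:U(t,b)=0\}.$$
A *selection* is a pair $(\hat\beta,\hat b)$ minimizing $|X^2-(n-p)|$ over $\mathcal C_n$, as in CM's (5.4). The *first selection* is one with the smallest $\hat b$. The set of *roots* is
$$\mathcal R_n=\{b: X^2(t,b)=n-p\text{ for some }(t,b)\in\mathcal C_n\}.$$
If a root exists, every selection uses a root, and enlarging the search range upward does not change the first selection.

Our results involve the function
$$\Psi(b)=\int_I\frac{V}{V_b}f-1,\qquad 0<b<b^\dagger,$$
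and the constants
$$A=\frac\alpha2\int_I\frac{V''}{V}f,\qquad B=\Big\{K(0)-\int K^2\Big\}\int_I\kappa>0,\qquad \tau^2=(\kappa f)(\mu_-)+(\kappa f)(\mu_+).$$

They also involve the column sums of the smoother near an endpoint. For $z,s\ge0$, put $a_r(z)=\int_{-z}^\infty v^rK(v)\,dv$ and
$$k(z,s)=K(s-z)\frac{a_2(z)-(s-z)a_1(z)}{a_0(z)a_2(z)-a_1^2(z)},\qquad \phi(s)=1-\int_0^\infty k(z,s)\,dz .$$

**LEMMA 3.1.** *We have $\Psi(b)=-Ab^2+o(b^2)$ as $b\to0$. The function $\phi$ is Lipschitz, vanishes on $[2,\infty)$, and satisfies $\int_0^\infty s\phi(s)\,ds=\alpha/2$. In particular, $\phi\not\equiv0$.*

The integral identity uses only that the smoother reproduces lines and is convolution with $K$ away from the boundary. No other boundary correction with these properties can make $\phi$ vanish.

## 4. Asymptotic properties.

Put $\phi_b(u)=\phi\{(u-\mu_-)/b\}+\phi\{(\mu_+-u)/b\}$ and
$$L_n(b)=\sum_j\phi_b(\mu_j)\Big\{\frac{\varepsilon_j^2}{V(\mu_j)}-1\Big\}.$$

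**THEOREM 4.1.** *Uniformly over $\mathcal B_n\times\mathcal H_n$,*
$$X^2(t,b)-(n-p)=n\Psi(b)-\frac Bb+L_n(b)+O_\prec\big(b^{-1/2}+n^{1/2}b\big).\tag{4.1}$$

**COROLLARY 4.1.** *Let $b=b_n$ be nonrandom with $n^{-\gamma}\le b\le n^{-\delta}$ for some $\delta>0$, and let $\tilde\beta$ be $\sqrt n$-consistent. Then*
$$(nb)^{-1/2}\{X^2(\tilde\beta,b)-n-n\Psi(b)+B/b\}\to_D N\Big(0,\tau^2\int\phi^2\Big).$$
*The upper-tail $\chi^2_{n-p}$ test, at any level below $1/2$, has rejection probability tending to 0 if $n^{1/4}b\to0$. The probability tends to 1 if $n^{1/4}b\to\infty$ and $A<0$.*

Thus a correct model with $V''<0$ is eventually rejected at the usual bandwidth $n^{-1/5}$. The proofs of these two results do not use $E\varepsilon_i=0$. They therefore also cover a misspecified mean, provided the rest of (A1) holds, with $V$ now the mean squared residual. For a different failure of Pearson's statistic as a test of fit, see Algeri and Khmaladze (2024).

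Let $\mathbb W$ be a standard Brownian motion, and define the continuous processes
$$Z(s)=\int_0^\infty\phi(z/s)\,d\mathbb W(z),\qquad G(s)=\tau Z(s)-As^2-\frac Bs,\qquad s>0.$$
When $A\ne0$, we fix $b_0\in(0,\bar b]$ such that $\Psi$ has no zero in $(0,b_0]$. Compact subsets of $(0,\infty)$ carry the Hausdorff metric on the logarithmic scale, with $\varnothing$ as an isolated point.

**THEOREM 4.2.** *If $A\neq0$, then*
$$n^{1/3}\big(\mathcal R_n\cap(0,b_0]\big)\to_D\mathcal Z=\{s>0:G(s)=0\}.$$
*If $A<0$, then $\mathcal Z$ is almost surely nonempty. If $A>0$, then*
$$q:=P(\mathcal Z=\varnothing)=P\Big(\sup_{s>0}\frac{Z(s)}{s^2+s^{-1}}<\theta\Big)\in(0,1),\qquad\theta=\frac{\sqrt{AB}}{\tau},\tag{4.2}$$
*and $q\to1$ as $\theta\to\infty$.*

The small roots remain random in the limit, since $P\{G(s)=0\}=0$ for every $s$. The next result covers constant and overdispersed Poisson variances.

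**THEOREM 4.3.** *Let $V$ be linear on $I$, and let $0<c_1<c_2<1/3$. The number of roots in $[n^{-c_2},n^{-c_1}]$ is at least $\{\nu(c_2-c_1)-o_p(1)\}\log n$, where*
$$\nu=\frac1\pi\bigg[\frac{\int\{\phi(z)/2+z\phi'(z)\}^2\,dz}{\int\phi^2(z)\,dz}\bigg]^{1/2}>0.$$

Curvature, on the other hand, forces a root that does not shrink.

**THEOREM 4.4.** *Suppose that $V''>0$ on $I$ or $V''<0$ on $I$. Suppose also that the $L^2(f)$ projection of $V$ onto linear functions is nonconstant, as it is for monotone $V$. Then $A\Psi(b_1)>0$ for some $b_1<b^\dagger$. If $\bar b\ge b_1$, there is a root in $(b_0,b_1)$ with probability tending to one.*

*If moreover $V''>0$, there is $c>0$ such that every selection satisfies*
$$\liminf_nP\Big(\hat b>b_0,\ \max_i|\hat V_i-V(\mu_i)|>c\Big)\ge q>0 .$$

For such convex variance functions, no way of breaking ties makes the variance estimate consistent.

## 5. The automatic estimator.

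Write $\mu=g(x^T\beta)$ and $\dot\mu=g'(x^T\beta)x$, and put
$$\Sigma_b=\int\frac{\dot\mu\dot\mu^T}{V_b(\mu)}\,dP_x,\qquad \Gamma_b=\Sigma_b^{-1}\bigg\{\int\frac{\dot\mu\dot\mu^TV(\mu)}{V_b^2(\mu)}\,dP_x\bigg\}\Sigma_b^{-1}.$$
With $\Sigma=\Sigma_0$, the quasi-likelihood estimator for known $V$ has limiting covariance $\Sigma^{-1}$. As in CM, efficiency means attaining this covariance.

**THEOREM 5.1.** (i) *If $(\hat\beta,\hat b)\in\mathcal C_n$ and $\hat b\to_p0$, then $\sqrt n(\hat\beta-\beta)\to_DN_p(0,\Sigma^{-1})$. This applies to the first selection when $A<0$ or $V$ is linear. It applies to every selection when $\bar b$ is replaced by $\bar b_n\to0$ with $n^{1/3}\bar b_n\to\infty$. In that case, if $A\neq0$, both $n^{1/3}\hat b$ and its reciprocal are $O_p(1)$.*

(ii) *Let $A>0$. Suppose that $\Psi$ has a smallest zero $b^*<\bar b$ and takes positive values arbitrarily close to $b^*$. Then the first selection satisfies*
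$$\sqrt n(\hat\beta-\beta)\to_D(1-q)\,N_p(0,\Sigma^{-1})+q\,N_p(0,\Gamma_{b^*}),\tag{5.1}$$
*where the right side denotes a mixture. The matrix $\Gamma_{b^*}-\Sigma^{-1}$ is nonnegative definite. It is nonzero unless $V_{b^*}\equiv V$, and in particular it is nonzero if $V''>0$.*

Part (i) gives a simple remedy: the upper end of the search range should shrink with $n$.

These results concern exact minimization. A coarse grid search is a different procedure and may miss the large root. We do not treat the deviance version of the rule, which depends on how the variance estimate is extrapolated beyond the fitted means. We also do not describe the roots for nonlinear $V$ with $A=0$.

## 6. Example.

Take the identity link, $x_i=(1,\mu_i)^T$, and exponentially distributed responses, so that $V(u)=u^2$ and $\kappa=8$. Let $I=[c,c+R]$ with $1\le c\le2$. Place the design points at equally spaced quantiles of the bell-shaped density
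$$f(c+z)=f_R(z)\propto1/\cosh\{\eta(z-R/2)\},\qquad0\le z\le R.$$
Then (A1)–(A4) hold. Let $\Gamma_{\rm LS}$ be the limiting covariance of unweighted least squares. Wald intervals are based on CM's covariance estimate $\{\sum_i\dot\mu_i(\hat\beta)\dot\mu_i(\hat\beta)^T/\hat V_i\}^{-1}$.

**THEOREM 6.1.** *For every kernel satisfying* (A5) *and every $\epsilon>0$, there are $\eta,R,c$ and a vector $\lambda$ with the following properties. The hypotheses of Theorem* 5.1(ii) *hold for every $\bar b\in(b^*,b^\dagger)$, and*
$$q>1-\epsilon,\qquad\lambda^T\Gamma_{b^*}\lambda>\epsilon^{-1}\lambda^T\Gamma_{\rm LS}\lambda .$$
*The nominal 95% Wald interval for $\lambda^T\beta$ from the first selection has limiting coverage below $\epsilon$.*

The reason is that smoothing overestimates $V$ in the interior, which lowers $X^2$. The rule compensates by increasing $b$ until the variance estimate at the sparse left boundary is almost zero. A small fraction of the observations then receives enormous weights.

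## 7. Proofs and auxiliary results.

Constants $C$ do not depend on $n,t,b$ or on indices. Put $u_i=\mu_i(t)$ and $\delta_i=u_i-\mu_i$. Then $\delta_i\prec n^{-1/2}$, which is smaller than $b$ by a power of $n$. Call $j$ an *edge* index if $\mu_j$ is within $4b$ of $\mu_\pm$, and *interior* otherwise. Set $\omega_j=n^{-1/2}b^{-1}$ for edge indices and $\omega_j=(nb)^{-1/2}$ for interior ones.

By (A4) and integration by parts, a compactly supported $\psi$ of total variation at most $C$ satisfies
$$n^{-1}\sum_j\psi(u_j)-\int_I\psi f\prec n^{-1/2}.\tag{7.1}$$
The bound improves to $(b/n)^{1/2}$ if $\psi$ is supported in an interval of length $2b$ inside $I$ at distance at least $b$ from $\mu_\pm$. Every interval of length $b$ contains at most $Cnb$ of the $u_j$. Hence
$$\sum_j(b+\omega_j)^2\le C(nb^2+b^{-1}),\qquad\sum_j\{|\phi_b(\mu_j)|+b+\omega_j\}\le C\{nb+(n/b)^{1/2}\}.\tag{7.2}$$

For $u\in I$ and $b\le\bar b$, the determinant $S_0S_2-S_1^2$ is bounded away from zero, and $S_r$ has local Lipschitz constant $C/b$ in $u$ and $b$. So $|w_b|\le C/b$, with local Lipschitz constant $C/b^2$ in $u,z,b$. Let $\Lambda(u,z)=V(z)-V(u)-V'(u)(z-u)$. Since lines are reproduced,
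$$h_b(u):=V_b(u)-V(u)=\int_Iw_b(u,z)\Lambda(u,z)f(z)\,dz.$$
For $|z-u|\le3b$, the function $\Lambda$ is $O(b^2)$ and its first derivatives are $O(b)$. Therefore
$$|h_b|\le Cb^2,\quad\text{and }h_b(u)\text{ has local Lipschitz constant }Cb\text{ in }u\text{ and }b.\tag{7.3}$$

We also use the following bounds. If $(\chi_i,\chi_i')$ are independent pairs of centered variables with uniformly bounded moments, then for nonrandom coefficients
$$\sum_ia_i\chi_i\prec\Big(\sum a_i^2\Big)^{1/2},\qquad\sum_{i,j}a_{ij}(\chi_i\chi_j'-E\chi_i\chi_j')\prec\Big(\sum a_{ij}^2\Big)^{1/2}.\tag{7.4}$$
They follow from Burkholder's and Minkowski's inequalities, applied separately to $i<j$, $i=j$ and $i>j$, and then Markov's inequality; compare Whittle (1960).

**LEMMA 7.1.** *We have $|W_{ij}|\le C/(nb)$, and $W_{ij}=0$ if $|u_i-u_j|\ge b$. Moreover,*
$$\sum_jW_{ij}V(u_j)-V(u_i)=h_b(\mu_i)+O_\prec(n^{-1/2}b),\tag{7.5}$$
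$$1-\sum_iW_{ij}=\phi_b(\mu_j)+O_\prec(b+\omega_j).\tag{7.6}$$
*For interior $j$,*
$$nbf(\mu_j)\Big(W_{jj},\ \sum_iW_{ij}^2\Big)=\Big(K(0),\ \int K^2\Big)+O_\prec(b+\omega_j).\tag{7.7}$$

**PROOF.** By (7.1), $\hat S_{ir}=S_r(\mu_i)+O_\prec(n^{-1/2}/b)$. This gives the bound on $W_{ij}$ and
$$W_{ij}=n^{-1}w_b(\mu_i,\mu_j)+O_\prec(n^{-3/2}b^{-2}),\tag{7.8}$$
where both weights vanish if $|\mu_i-\mu_j|>2b$.

The left side of (7.5) equals $\sum_jW_{ij}\Lambda(u_i,u_j)$. Replacing it by $n^{-1}\sum_jw_b(\mu_i,\mu_j)\Lambda(\mu_i,\mu_j)$ costs $O_\prec(n^{-1/2}b)$. The summand has total variation $O(b)$ as a function of $\mu_j$, so (7.1) at $t=\beta$ yields (7.5).

If $b>|I|/20$, then (7.6) and (7.7) only assert boundedness. So let $b\le|I|/20$. For interior $j$ and $|u_i-u_j|\le b$, the improved form of (7.1) gives $\hat S_{ir}=f(\mu_j)\int v^rK+O_\prec(b+\omega_j)$. Hence
$$nbf(\mu_j)W_{ij}=K(v_{ij})+O_\prec(b+\omega_j).$$
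Summing over $i$ with the same bound proves (7.7), and also (7.6) since $\phi_b(\mu_j)=0$.

For $j$ at the left edge, put $z_i=(\mu_i-\mu_-)/b$. If $|z_i-z_j|\le2$, then $S_r(\mu_i)=f(\mu_-)a_r(z_i)+O(b)$. By (7.8),
$$nbf(\mu_-)W_{ij}=k(z_i,z_j)+O_\prec(b+\omega_j).$$
Summing over $i$ by (7.1) at $t=\beta$ gives (7.6). The right edge is symmetric. □

Now put
$$r_i=(Y_i-u_i)^2,\quad\bar r_i=Er_i,\quad e_i=r_i-\bar r_i,\quad m_i=\sum_jW_{ij}\bar r_j,\quad y_i=\sum_jW_{ij}e_j .$$
Then $\hat V_i=m_i+y_i$ and $\varrho_i:=\bar r_i-V(u_i)\prec n^{-1/2}$. By (7.4) and (7.5),
$$m_i=V_b(\mu_i)+O_\prec(n^{-1/2}),\qquad y_i\prec(nb)^{-1/2}.\tag{7.9}$$
In particular, $m_i$ and $\bar r_i$ both equal $V(\mu_j)+O(b)$ when $W_{ij}\ne0$.

Stochastic bounds will be derived for fixed $(t,b)$. They become uniform as follows. A union bound extends them to a grid of mesh $n^{-D}$, for any fixed $D$. On the event $\max_i|\varepsilon_i|\le n$, each $\hat V_i$ is Lipschitz in $(t,b)$ with a constant polynomial in $n$. By (7.9), the $\hat V_i$ are thus bounded away from zero on all of $\mathcal B_n\times\mathcal H_n$ with high probability. Then $X^2$, $U$ and their approximations also have polynomial Lipschitz constants, and the bounds pass from the grid to all $(t,b)$.

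Write $\dot\mu_i=\dot\mu_i(\beta)$ and $\xi_n(b)=n^{-1/2}\sum_i\dot\mu_i\varepsilon_i/V_b(\mu_i)$.

**LEMMA 7.2.** (a) *For $a\ge n^{-\gamma}$, $E\sup_{a\le b\le2a}L_n^2(b)\le Cna$.*

(b) *Let $a_n\to0$ with $a_n\ge n^{-\gamma}$. Then $(na_n)^{-1/2}L_n(a_n\,\cdot)\to_D\tau Z$ locally uniformly on $(0,\infty)$. Jointly, $\xi_n$ converges in $C[0,\bar b]^p$ to a centered Gaussian process $\xi$ independent of $Z$, and $\Sigma_b^{-1}\xi(b)$ has covariance $\Gamma_b$.*

**PROOF.** For $b,b'\in[a,2a]$, at most $Cna$ terms of $L_n$ are nonzero, and $|\phi_b-\phi_{b'}|\le C|b-b'|/a$. Thus $EL_n^2(b)\le Cna$ and
$$E\{L_n(b)-L_n(b')\}^2\le Cna\,\{(b-b')/a\}^2 .$$
Kolmogorov's chaining argument gives (a) and tightness of the rescaled $L_n$. By (7.3), $E|\xi_n(b)-\xi_n(b')|^2\le C(b-b')^2$, so $\xi_n$ is tight too.

By (7.1), the covariance of the rescaled $L_n$ tends to $\tau^2\int\phi(z/s)\phi(z/s')\,dz$. That of $\xi_n$ converges by (A3). The cross-covariances are $O(a_n^{1/2})$. Lyapunov's theorem completes the proof. □

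**LEMMA 7.3.** *Uniformly over $\mathcal C_n$,*
$$\sqrt n(t-\beta)=\Sigma_b^{-1}\xi_n(b)+o_p(1).\tag{7.10}$$
*With probability tending to one, the following also hold.*

(a) *For each $b\in\mathcal H_n$, there is $t$ with $(t,b)\in\mathcal C_n$.*

(b) *If $b'<b''$ in $\mathcal H_n$, and $X^2-(n-p)$ is positive on one of $\mathcal B_n\times\{b'\}$, $\mathcal B_n\times\{b''\}$ and negative on the other, then $(b',b'')$ contains a root.*

**PROOF.** Write
$$U=\sum_i\dot\mu_i(t)(\varepsilon_i-\delta_i)\Big\{\frac1{m_i}-\frac{y_i}{m_i^2}+\frac{y_i^2}{m_i^2\hat V_i}\Big\}.$$
By (7.9), the terms in $y_i^2$ contribute $O_\prec(1/b)$, and those in $\delta_iy_i$ contribute $O_\prec(b^{-1/2})$. The terms in $\varepsilon_iy_i$ constitute a bilinear form in $(\varepsilon_i,e_j)$. Its mean is $O(\sum|W_{ii}|)=O(1/b)$, and its fluctuation is $O_\prec(b^{-1/2})$ by (7.4).

In the remaining terms, $\dot\mu_i(t)/m_i=\dot\mu_i/V_b(\mu_i)+O_\prec(n^{-1/2})$ with a nonrandom error, and $\delta_i=\dot\mu_i^T(t-\beta)+O_\prec(n^{-1})$. Therefore
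$$n^{-1/2}U(t,b)=\xi_n(b)-\Sigma_{n,b}\sqrt n(t-\beta)+O_\prec(n^{\gamma-1/2}).$$
Here $\Sigma_{n,b}=n^{-1}\sum\dot\mu_i\dot\mu_i^T/V_b(\mu_i)$ tends to $\Sigma_b$ uniformly in $b$, by (A3) and (7.3), and $\Sigma_b$ is uniformly positive definite. Since $\sup_b|\xi_n(b)|=O_p(1)$, this proves (7.10).

It also shows that, with probability tending to one, $(t-\beta)^TU(t,b)<0$ for all $t\in\partial\mathcal B_n$ and all $b$. A continuous vector field pointing inward on a ball, or on the product of a ball and an interval, has a zero by Brouwer's theorem. Apply this to $U(\cdot,b)$ for (a), and to $(U,\pm\{X^2-(n-p)\})$ on $\mathcal B_n\times[b',b'']$ for (b). □

**PROOF OF LEMMA 3.1.** At distance at least $b$ from $\mu_\pm$, we have $h_b=\alpha b^2V''/2+o(b^2)$ uniformly. Since $\Psi=-\int_Ih_bf/V_b$, the first claim follows from (7.3).

The kernel $k$ is Lipschitz, vanishes for $|s-z|\ge1$, and equals $K(s-z)$ for $z\ge1$. This gives the regularity and support of $\phi$. If $\chi$ has density $K$, then
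$$\int_0^3k(z,s)\,dz=P(3+\chi>s)-\phi(s).$$
Multiply by $s$, integrate over $s>0$, and use $\int_0^\infty sk(z,s)\,ds=z$. The result is $9/2=(9+\alpha)/2-\int s\phi(s)\,ds$. □

**PROOF OF THEOREM 4.1.** Expanding $1/(m_i+y_i)$ gives the exact identity $X^2-n=T_0+\dots+T_4$, where
$$T_0=\sum_i\frac{\bar r_i-m_i}{m_i},\qquad T_1=\sum_i\Big(\frac{e_i}{m_i}-\frac{\bar r_iy_i}{m_i^2}\Big),\qquad T_2=\sum_i\Big(\frac{\bar r_iy_i^2}{m_i^3}-\frac{e_iy_i}{m_i^2}\Big),$$
$$T_3=\sum_i\frac{e_iy_i^2}{m_i^3},\qquad T_4=-\sum_i\frac{r_iy_i^3}{m_i^3\hat V_i}.$$

*The term $T_0$.* By (7.5), (7.9) and (7.3),
$$T_0=-\sum_i\frac{h_b(\mu_i)}{V_b(\mu_i)}+\sum_j\varrho_j\Big(\frac1{m_j}-\sum_i\frac{W_{ij}}{m_i}\Big)+O_\prec(n^{1/2}b).$$
The function $h_b/V_b$, extended by zero, has total variation $O(b)$. So by (7.1) the first term is $n\Psi(b)+O_\prec(n^{1/2}b)$. By (7.6), the bracket equals $\phi_b(\mu_j)/V(\mu_j)+O_\prec(b+\omega_j)$. By (7.2), the second term is then $O_\prec(n^{1/2}b+b^{-1/2})$.

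*The term $T_1$.* We have $T_1=\sum_jc_je_j$ with nonrandom coefficients
$$c_j=\frac1{m_j}-\sum_i\frac{W_{ij}\bar r_i}{m_i^2}=\frac{\phi_b(\mu_j)}{V(\mu_j)}+O_\prec(b+\omega_j),$$
again by (7.6). Also $e_j=\varepsilon_j^2-V(\mu_j)-2\delta_j(\varepsilon_j-E\varepsilon_j)$. By (7.4) and (7.2),
$$T_1=L_n(b)+O_\prec(n^{1/2}b+b^{-1/2}).$$

*The term $T_2$.* This is a quadratic form $\sum Q_{jl}e_je_l$. Its entries are $O(1/(nb))$, and $O(nb)$ of them are nonzero in each row. Thus $\sum Q_{jl}^2\le C/b$, and $T_2-ET_2\prec b^{-1/2}$. The diagonal entries are
$$Q_{jj}=\sum_i\frac{W_{ij}^2\bar r_i}{m_i^3}-\frac{W_{jj}}{m_j^2},$$
and $\operatorname{var}(e_j)=(\kappa V^2)(\mu_j)+O_\prec(n^{-1/2})$. Edge indices contribute $O(1)$ to $ET_2$. By (7.7) and (7.1),
$$ET_2=\frac{\int K^2-K(0)}{nb}\sum_j\frac{\kappa(\mu_j)}{f(\mu_j)}+O_\prec\{1+b^{-1}(nb)^{-1/2}\}=-\frac Bb+O_\prec(b^{-1/2}),$$
where we used $nb^2\ge1$.

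*The term $T_3$.* Independence gives $ET_3=\sum_iW_{ii}^2Ee_i^3/m_i^3=O\{1/(nb^2)\}=O(1)$. Partition the line into intervals of length $b$, and group the summands by the interval containing $u_i$. There are $O(1/b)$ groups. Each $L^m$ norm of $y_i$ is $O\{(nb)^{-1/2}\}$, so the group sums have uniformly bounded moments. Groups whose labels agree modulo 3 depend on disjoint sets of errors. Applying (7.4) to each residue class gives $T_3\prec b^{-1/2}$.

*The term $T_4$.* By (7.9), $T_4\prec n(nb)^{-3/2}\le b^{-1/2}$.

Adding the five terms and absorbing $p$ in the remainder proves (4.1). □

**PROOF OF COROLLARY 4.1.** The remainder in (4.1), divided by $(nb)^{1/2}$, is $O_\prec(n^{\gamma-1/2}+n^{-\delta/2})$. The limit follows from the assertion about $L_n$ in Lemma 7.2(b). The critical value of the test is $n+\{z+o(1)\}\sqrt{2n}$ with $z>0$, while $X^2-n=-\{A+o(1)\}nb^2+o_p(\sqrt n)$. □

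**PROOF OF THEOREM 4.2.** Put $\rho_n(b)=b^{-1}+nb^2$. The remainder in (4.1) is $O_\prec\{n^{-1/6}\rho_n(b)\}$. Lemmas 3.1 and 7.2 therefore give
$$n^{-1/3}\{X^2(t,sn^{-1/3})-(n-p)\}\to_DG(s),\tag{7.11}$$
locally uniformly in $s$ and uniformly in $t\in\mathcal B_n$.

We next exclude other scales. Note that $(na)^{1/2}/\rho_n(a)\le\min\{(na^3)^{1/2},(na^3)^{-1/2}\}$. Summing Lemma 7.2(a) over dyadic intervals gives
$$E\sup\big\{|L_n(b)|/\rho_n(b):b\in\mathcal H_n,\ n^{1/3}b\notin[1/M,M]\big\}\le CM^{-3/2}.$$
On $(0,b_0]$, the ratio $|\Psi(b)|/b^2$ is bounded above and away from zero. So for large $M$, the term $B/b$ dominates (4.1) below this window, and $n\Psi(b)$ dominates above it. Hence there is $c>0$ such that, with probability at least $1-CM^{-3/2}-o(1)$,
$$|X^2(t,b)-(n-p)|\ge cMn^{1/3}\quad\text{for all }t\in\mathcal B_n,\ b\in[n^{-\gamma},b_0]\text{ with }n^{1/3}b\notin[1/M,M].\tag{7.12}$$
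The same dyadic bound shows that $Z(s)/(s^2+s^{-1})\to0$ almost surely at $0$ and at $\infty$. Thus $\mathcal Z$ is compact.

Almost surely, $G$ takes both signs in every neighborhood of each of its zeros. This is the absence of tangencies of Ylvisaker (1968), and we recall the argument. On a short interval $J$ around $s_0$, write $G(s)=Z(s_0)c(s)+G_1(s)$, where $c>0$ is nonrandom and $G_1$ is independent of $Z(s_0)$. Given $G_1$, both $\max_JG$ and $\min_JG$ are strictly increasing in $Z(s_0)$, so they are almost surely nonzero. It suffices to apply this to short intervals with rational endpoints.

By Skorokhod's representation, we may take the convergence (7.11) to be almost sure. Every limit point in $(0,\infty)$ of rescaled roots is then a zero of $G$. Conversely, by Lemma 7.3(b), every zero of $G$ is approached by rescaled roots. Together with (7.12), this proves convergence of the sets.

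We have $G(s)\to-\infty$ as $s\to0$. If $A<0$, then $G(s)\to\infty$ as $s\to\infty$, so $G$ has a zero. If $A>0$, then $\mathcal Z=\varnothing$ exactly when $G<0$ everywhere. Replacing $s$ by $(B/A)^{1/3}s$ and using $Z(a\,\cdot)=_Da^{1/2}Z(\cdot)$ gives the formula in (4.2).

Since $Z(1)$ is nondegenerate, $q<1$. The process $Z(s)/(s^2+s^{-1})$ is a centered Gaussian element of the separable Banach space $C_0(0,\infty)$. It therefore gives positive mass to every ball about the origin, and $q>0$. Its supremum is finite, so $q\to1$ as $\theta\to\infty$. □

**PROOF OF THEOREM 4.3.** Here $\Psi\equiv0$. For any sequence $a_n\in[n^{-c_2},n^{-c_1}]$, Theorem 4.1 and Lemma 7.2 give, uniformly in $t$ and locally uniformly in $s$,
$$(na_n)^{-1/2}\{X^2(t,a_ns)-(n-p)\}\to_D\tau Z(s).\tag{7.13}$$

The process $e^{-x/2}Z(e^x)$ is a stationary Gaussian moving average with kernel $\psi(y)=e^{y/2}\phi(e^y)$. It has a spectral density and is therefore ergodic. By Rice's formula, its mean number of zeros per unit length is $\pi^{-1}\|\psi'\|_2/\|\psi\|_2=\nu$; see Cramér and Leadbetter (1967) for both facts. As in the preceding proof, all zeros are sign changes.

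Fix $\epsilon\in(0,\min\{\nu,1\})$. For large $M$, the ergodic theorem shows that $Z$ has at least $(\nu-\epsilon)M$ sign changes in $(1,e^M)$ with probability greater than $1-\epsilon^2/2$. Call a block $(a,ae^M)$ *good* if it contains at least $(\nu-\epsilon)M$ roots. By (7.13) and Lemma 7.3(b), for large $n$ each block in $[n^{-c_2},n^{-c_1}]$ is good with probability at least $1-\epsilon^2$. This is uniform in $a$, because the sequence $a_n$ was arbitrary.

The range contains $\lfloor(c_2-c_1)M^{-1}\log n\rfloor$ disjoint blocks. By Markov's inequality, with probability at least $1-\epsilon$, a fraction at least $1-\epsilon$ of them are good. Letting $\epsilon\to0$ finishes the proof. □

**PROOF OF THEOREM 4.4.** We use the classical sign-change argument for convex functions [compare Karlin and Novikoff (1963)]. A weighted least squares residual on an interval is orthogonal to all lines, so it changes sign at least twice unless it vanishes. For strictly convex $V$, the signs are therefore $+,-,+$. For strictly concave $V$, they are $-,+,-$. Applying this on each smoothing window gives
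$$V_b(\mu_-)<V(\mu_-)\ \text{ if }V''>0,\qquad V_b\ge\min_IV\ \text{ if }V''<0.\tag{7.14}$$
For the second assertion, note that the fitted line lies above $V$ outside its two crossing points and is a chord between them.

As $b\to\infty$, $V_b$ tends uniformly to the $L^2(f)$ projection $\ell$ of $V$ onto lines. Suppose first that $b^\dagger=\infty$ and $\ell>0$ on $I$, which by (7.14) is always so if $V''<0$. Let $\ell_1$ be the line that agrees with $1/\ell$ at the two points where $V=\ell$. By orthogonality,
$$\lim_{b\to\infty}\Psi(b)=\int_I\frac{V-\ell}{\ell}f=\int_I(V-\ell)\Big(\frac1\ell-\ell_1\Big)f .$$
Since $\ell$ is nonconstant, $1/\ell$ is strictly convex. The last integrand therefore has the sign of $V''$, except at two points. So the limit has the sign of $A$.

In the remaining cases, $V''>0$, and as $b\uparrow b^\dagger$ the function $V_b$ converges to a nonnegative Lipschitz function with a zero in $I$. Its reciprocal is not integrable, so $\Psi(b)\to\infty$ by Fatou's lemma. This proves the existence of $b_1$.

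Now $\Psi(b_0)$ and $\Psi(b_1)$ have opposite signs. By (4.1), $X^2/n-1\to_p\Psi$ uniformly on $\mathcal B_n\times[b_0,\bar b]$. Lemma 7.3(b) gives a root in $(b_0,b_1)$, so every selection uses a root.

If $V''>0$, then by Theorem 4.2 there is no root in $(0,b_0]$ with probability tending to $q$. By (7.14) and continuity, $(V-V_b)(\mu_-)$ is bounded away from zero on $[b_0,\bar b]$. The last claim follows from (7.9), applied at the smallest $\mu_i$. □

**PROOF OF THEOREM 5.1.** (i) The limit follows from (7.10) and Lemma 7.2(b). Theorems 4.2 and 4.3 give $\hat b\to_p0$ for the first selection in the two stated cases.

For a shrinking range with $A\ne0$, Lemma 7.3(a) and (7.11) provide a point of $\mathcal C_n$ at $b=n^{-1/3}$ with $|X^2-(n-p)|=O_p(n^{1/3})$. Comparison with (7.12) gives the order of $\hat b$.

(ii) Let $E_n$ be the event that there is no root in $(0,b_0]$. Fix a small $\epsilon>0$. Since $\Psi<0$ on $[b_0,b^*-\epsilon]$, that interval contains no root with probability tending to one. Since $\Psi$ is positive somewhere in $(b^*,b^*+\epsilon)$, Lemma 7.3(b) gives a root in $(b^*-\epsilon,b^*+\epsilon)$. With Theorem 4.2, this shows that $\hat b-b^*1_{E_n}\to_p0$.

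By Lemma 7.2(b) and the proof of Theorem 4.2, $(1_{E_n},\xi_n)$ converges to $(1_{\{\mathcal Z=\varnothing\}},\xi)$, whose components are independent. Now (7.10) yields (5.1).

Direct multiplication gives
$$\Gamma_b-\Sigma^{-1}=\int dd^TV(\mu)\,dP_x,\qquad d=\frac{\Sigma_b^{-1}\dot\mu}{V_b(\mu)}-\frac{\Sigma^{-1}\dot\mu}{V(\mu)} .$$
Suppose this vanishes at $b=b^*$. Since $\dot\mu\ne0$, the ratio $V_b(u)/V(u)$ is an eigenvalue of $\Sigma\Sigma_b^{-1}$ for almost every $u\in I$. By continuity the ratio is constant, and $\Psi(b^*)=0$ forces it to equal 1. If $V''>0$, this contradicts (7.14). □

**PROOF OF THEOREM 6.1.** Constants in this proof depend only on $K$. Since $V$ is quadratic,
$$V_b(c+z)=(c+z)^2+b^2d_b(z),\qquad d_b=\frac{S_2^2-S_1S_3}{S_0S_2-S_1^2},$$
and $d_b$ does not depend on $c$.

For a uniform design, $d_b=\alpha$ on $[b,R-b]$ and $d_b(0)=-2c_0$, where $c_0>0$ because $a_2^2(0)<a_1(0)a_3(0)$. In our design $|(\log f_R)'|\le\eta$, so the ratios $S_r/f$ differ from their uniform-design values by $O(\eta b)$. Put $b_2=2c_0^{-1/2}$. Fix $\eta$ so small that, for all $b\le b_2$ and $R\ge2b_2$,
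$$|d_b|\le C,\qquad d_b\ge\alpha/2\ \text{ on }[b,R-b],\qquad d_b(0)\le-c_0 .$$
Then $V_{b_2}(c)\le0$, so $b^\dagger\le b_2$.

The values of $f_R$ within $b_2$ of the endpoints are $O(e^{-\eta R/2})$. Also $A\ge\alpha/(R+2)^2$, and $B$ is proportional to $R$. Hence $\theta\to\infty$ and $q\to1$ as $R\to\infty$, uniformly in $c$.

For $b<b^\dagger$, put
$$H(c,b)=-\Psi(b)/b^2=\int_0^R\frac{d_b}{V_b}f_R,$$
where $V_b$ is evaluated at $c+z$. At any zero of $H$, and for large $R$,
$$\int\frac{d_b^-}{V_b}f_R=\int\frac{d_b^+}{V_b}f_R\ge\frac1{CR^2}.$$
The negative part $d_b^-$ is supported within $b_2$ of the endpoints, so $\int d_b^-f_R\le Ce^{-\eta R/2}$. By the Cauchy–Schwarz inequality, for large $R$,
$$\int\frac{d_b^-}{V_b^2}f_R\ge e^{\eta R/3}\qquad\text{whenever }H(c,b)=0 .\tag{7.15}$$

We now verify the crossing condition. Since $V_b\ge1$ wherever $d_b>0$, at every zero of $H$ we have, for large $R$,
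$$\frac{\partial H}{\partial c}=-2\int\frac{(c+z)d_b}{V_b^2}f_R\ge2e^{\eta R/3}-CR>0 .$$
By Theorem 4.4, a smallest zero $b^*$ exists for every $c$. If the crossing condition fails at $c$, then $\min_{b\in J}H(c,b)=0$ for some compact interval $J\subset(0,b^\dagger)$ with rational endpoints. By the last display, this minimum is negative for all slightly smaller $c$. So each $J$ accounts for only countably many values of $c$. We choose $c\in(1,2)$ outside the resulting countable set.

Finally, take $b=b^*$ and put $w=\int_If/V_b$. Since $V\ge1$ and $\Psi(b)=0$, we have $w\le1$. Let $\lambda=w^{-1}\Sigma_b(1,0)^T$, which has the form $(1,\bar u)^T$ with $\bar u\in I$. Then, using (7.15),
$$\lambda^T\Sigma_b^{-1}\lambda=\frac1w,\qquad\lambda^T\Gamma_b\lambda=\frac1{w^2}\int_I\frac{V}{V_b^2}f\ge\frac{e^{\eta R/3}}{Cw^2}.$$
The variance of the density $f$ is bounded away from zero, so $\lambda^T\Gamma_{\rm LS}\lambda\le CR^4$. Thus $\lambda^T\Gamma_b\lambda$ exceeds both $\lambda^T\Gamma_{\rm LS}\lambda$ and $\lambda^T\Sigma_b^{-1}\lambda$ by a factor tending to infinity with $R$.

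By (7.9), $n$ times CM's covariance estimate equals $\Sigma_{\hat b}^{-1}+o_p(1)$. The limiting coverage of the Wald interval is therefore
$$0.95(1-q)+q\,P\Big\{|N(0,1)|\le z_{0.975}\big(\lambda^T\Sigma_b^{-1}\lambda/\lambda^T\Gamma_b\lambda\big)^{1/2}\Big\},$$
which tends to zero as $R\to\infty$. □
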